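# COORDINATION THROUGH AN UNAUDITED JUDGE: THE EXACT EXPONENT OF FAILURE ATTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a team of agents fails, a language model can suggest which stage was at fault. Recent theory uses such labels through a confusion matrix that must be invertible and measured against ground truth. We ask what an arbitrary judge is worth for finding a good team, and whether it must be measured at all. In our model a plan is a path through an $H$-stage workflow, stages succeed independently with fixed probabilities, success is observed, and the distribution of a failure's label depends only on the first edge that failed. We assign every judge an integer $D$, its *masking depth* at accuracy $\epsilon$. For a fixed judge and accuracy, finding an $\epsilon$-optimal plan takes $\tilde\Theta(d^{D})$ episodes in the worst case over workflows with $d$ edges. The lower bound holds when the judge is known. The upper bound is attained by one algorithm that knows only the label alphabet and runs in time polynomial in its budget and input. Outcomes alone have depth $H$, every invertible channel has depth 1, and singular or agent-biased judges fill the range between. For an unknown invertible channel shared by all agents, given a lower bound $\sigma$ on its smallest singular value, a second algorithm handles arbitrary interactions described by $d$ success probabilities. It need not be computationally efficient, and its regret is $\tilde O(\sigma^{-1}H^{5/2}\sqrt{dT})$.

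## 1 INTRODUCTION

A long multi-agent workflow can be staffed in exponentially many ways, and almost all of them may fail. Until the first success, a coordinator has only the failures to learn from. Automated explanations of failure are unreliable: in the study of Zhang et al. (2025), the best method located the decisive step about 14% of the time.

Anonymous (2026) showed that unreliable labels can still help. In a three-stage model, outcomes cannot separate an agent's competence from a pair's compatibility, while labels passed through a known invertible confusion matrix $M$ can. That result leaves the coordinator's own problem open. It concerns estimation rather than the cost of finding a good plan. It assumes that the judge treats all agents alike. It also needs an audit to measure $M$, and its authors had to construct their failures because human judgments of cause are themselves noisy.

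**The worth of a judge is a depth.** Suppose one sub-team always fails, while another does its part and passes the task to a sub-team that fails. If the labels have the same distribution in both cases, the good sub-team stays hidden until its successor is also replaced. When this happens several times in a row, the coordinator must guess several replacements at once. The length of the longest such chain is the judge's masking depth. We prove that it determines the exponent of the sample complexity.

**Labels need no interpretation.** Run the same beginning of a plan with two different endings. Failures in the beginning contribute equally to both label distributions, so they cancel in the difference. What remains is proportional to the probability that the beginning succeeded. This ranks partial plans without knowing what any label means.

**Contributions.** All results assume independent, stationary stages and observed success.

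1. We determine the worst-case exponent of the sample complexity on layered workflows for every judge, and attain it without an audit (Theorem 1(i), (ii)).
2. Uniformly over judges and numbers of stages, an audit saves at most a fixed polynomial in the worst case (Theorem 1(iii)).
3. For a shared invertible channel, we remove the audit under arbitrary interactions, using only a lower bound on $\sigma_{\min}(M)$. The regret is optimal up to powers of $H$ and logarithms over an exponentially long range of horizons (Theorem 2).
4. We evaluate the depth of four kinds of judge, including judges whose errors depend adversarially on who failed (Proposition 1).

**Related work.** With perfect labels, our problem is a combinatorial cascading bandit (Kveton et al., 2015; Wang & Chen, 2017), recently studied on graph paths by Sharon & Zhang (2026). Kaluguri & Karamchandani (2026) add noise to each item's signal, but the learner still knows which item produced it. Wolf et al. (2026) show that reflections which locate early reasoning errors give exponential gains, and that late reflections do not. Emadi (2026) relates credit assignment to the longest uninspected stretch of a process. In these works the learner knows what the feedback means. Estimating confusion matrices without ground truth classically relies on several labelers (Dawid & Skene, 1979), whereas we use one and never estimate its matrix. Guarantees for revealing POMDPs (Liu et al., 2022) assume a rank condition, which Theorem 1 does not.

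Several techniques are borrowed. Stored prefixes and distinguishing suffixes come from automaton learning (Angluin, 1987; Beimel et al., 2000), where a teacher supplies counterexamples. Our backward pass follows policy search by dynamic programming with a cover (Bagnell et al., 2003; Misra et al., 2020). The lower bounds are combination locks (Krishnamurthy et al., 2016). Theorem 2 combines unbiased decoders (Natarajan et al., 2013; Uehara et al., 2023) with optimistic elimination by residuals (Jiang et al., 2017; Dong et al., 2020; Du et al., 2021). To our knowledge, the masking depth, the proof that unaudited search can stall only at a mask, and both theorems are new.

## 2 PROBLEM FORMULATION

**Definition 1 (Workflow).** A workflow is a directed graph with layers $V_0=\{o\},V_1,\dots,V_H=\{\omega\}$. Stage-$s$ edges go from $V_{s-1}$ to $V_s$, parallel edges are allowed, and every node lies on a path from $o$ to $\omega$. A *plan* $u$ is such a path. In an episode its edges are tried in order, and edge $e$ succeeds independently with unknown probability $\theta_e\in[0,1]$. Write $p(u)=\prod_{e\in u}\theta_e$ and $p^\star=\max_u p(u)$.

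The model of Anonymous (2026), in one context and without costs, is the graph $o\to i\to(i,j)\to\omega$. Its edges carry the implementer's competence, the verifier's competence and their compatibility. A longer chain of roles, with $N$ candidates per role and a compatibility for each hand-off, has $O(HN^2)$ edges and exponentially many plans.

**Definition 2 (Judge).** Let $\mathcal L$ be a set of $K$ labels. A judge is a tuple $\mathcal M=(\mathcal M_1,\dots,\mathcal M_H)$ of nonempty closed sets of distributions on $\mathcal L$. An *$\mathcal M$-instance* is a workflow in which each stage-$s$ edge $e$ also has an unknown distribution $m_e\in\mathcal M_s$. A successful episode returns the symbol $\mathsf{ok}$. A failed episode returns only a fresh label drawn from $m_e$, where $e$ is the first edge that failed.

A confusion matrix $M$ is the case where $\mathcal M_s$ contains only the column $m_s$. We call this a *shared channel*. Larger sets let the judge's errors depend on which agents failed.

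**Objective.** The coordinator knows the graph and $\mathcal L$, and chooses plans adaptively. It *succeeds at accuracy $\epsilon$* if, with probability at least $3/4$, its output satisfies $p(\hat u)>p^\star-\epsilon$. An *audited* coordinator also knows $\mathcal M$. Let $n_{\mathcal M}(d,\epsilon)$ be the least number of episodes with which an audited coordinator can succeed on every $\mathcal M$-instance with at most $d$ edges.

## 3 CPS: CONTRAST-PROBE SEARCH

### 3.1 Probes

A *segment* is any path in the workflow. A *prefix* starts at $o$, and a *suffix* ends at $\omega$. For a segment $x$, let $P(x)$ be the probability that all its edges succeed, called its *survival*. Let $F(x)$ be the sub-distribution of labels produced by failures inside $x$. A suffix $y$ has observation law $r(y)=F(y)+P(y)\delta_{\mathsf{ok}}$, and $r(xy)=F(x)+P(x)r(y)$. Unmarked norms are $\ell_1$ norms.

A *probe* at node $v$ is a pair $w=(y,y')$ of suffixes from $v$. Its strength is $|w|=\|r(y)-r(y')\|$. For a segment $x$ ending at $v$, put $xw=(xy,xy')$. Then, for every judge,

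$$|xw|=P(x)\,|w|. \tag{1}$$

When $x$ is a prefix, we call $|xw|$ its *response* to $w$. It can be estimated by running two plans.

Fix an arbitrary *default segment* $\gamma(z,v)$ whenever $v$ is reachable from $z$, with $\gamma(z,z)$ empty, and put $y_v=\gamma(v,\omega)$. A segment $x$ from $z$ to $v$ defines the probe $w[x]=(xy_v,y_z)$ at $z$.

### 3.2 One run

A run has a number of waypoints $k\ge0$, a precision $\xi\le1/2$, and a mode, *lean* or *full*. To *measure* a plan is to estimate its law to within $\xi$ from fresh episodes. Each node starts with the probe $w_v=(y_v,y_v)$. The run performs $H$ rounds of the following three steps.

**Forward pass.** Let $x_o$ be the empty prefix and $X_o=\{x_o\}$. Visit the nodes $v\ne o,\omega$ in layer order and form
$$Y_v=\{xe:\ e=(z,v),\ x\in X_z\}.$$
Let $x_v\in Y_v$ have the largest measured response to $w_v$. In lean mode set $X_v=\{x_v\}$. In full mode, scan $Y_v$ starting with $x_v$, and keep $x$ in $X_v$ if the measured law of $xy_v$ is more than $\xi$ from those of all prefixes already kept.

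**Waypoints.** For $v\neq\omega$ put $\mathcal C^0_v=X_v$ and $\mathcal W^0_v=\emptyset$. For $j\ge1$ define
$$\mathcal W^j_v=\{xe:\ e=(z,v),\ x\in\mathcal C^{j-1}_z\},\qquad 
\mathcal C^j_v=\mathcal C^{j-1}_v\cup\{x\gamma(z,v):\ x\in\mathcal W^j_z,\ v\text{ reachable from }z\}.$$
Both families grow with $j$, and the run computes them up to $j=k$. A member of $\mathcal C^k_v$ is a stored prefix followed by at most $k$ freely chosen edges, each continued by a default segment.

**Backward pass.** Let $y^+_\omega$ be empty, and visit the nodes $z\ne\omega$ in reverse layer order. The *tests* at $z$ are the following pairs of a prefix and a probe:

- $(x,ew_v)$ and $(x,w[e])$, for $x\in\mathcal C^k_z$ and each edge $e=(z,v)$;
- $(x,w[\gamma(z,v)])$, for $x\in\mathcal W^k_z$ and each $v\ne z$ reachable from $z$.

Set $w_z$ to the probe of the test with the largest measured response. Also measure the plans $xey^+_v$ for $x\in\mathcal C^k_z$ and $e=(z,v)$. Set $y_z^+$ to the suffix $ey_v^+$ of the one with the highest measured success rate.

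Each round ends by measuring the plan $y_o^+$. The run returns the best of these $H$ plans.

**Cost.** We have $|X_v|\le Q$, where $Q=1$ in lean mode and $Q=(3/\xi)^{K+1}$ in full mode, by the volume bound for packings. Hence $|\mathcal C_v^j|\le Q(d+1)^j$. In each round the forward pass makes at most $3Qd$ measurements and the backward pass at most $7Qd(d+1)^k$. A run therefore makes at most $S$ measurements, and we give each of them $n_0$ episodes, where

$$S=10HQ(d+1)^{k+1},\qquad n_0=\big\lceil 2\xi^{-2}\big((K+1)\ln2+\ln(8S)\big)\big\rceil. \tag{2}$$

By Hoeffding's inequality and a union bound over sets of observations, a measurement errs by more than $\xi$ with probability at most $2^{K+1}e^{-n_0\xi^2/2}$. So all measurements are accurate with probability at least $7/8$.

### 3.3 Removing the parameters

CPS receives the graph, $\mathcal L$ and a budget $n$. For both modes, each $k\in\{0,\dots,H\}$ and each $\xi=2^{-i}$ with $i\ge1$, it performs the run if $Sn_0\le n/(8(H+1)i^2)$. These runs use less than half the budget and return at most $2(H+1)\log_2n$ plans. CPS divides the other half equally among those plans and outputs the most successful one, or an arbitrary plan if there are none. Its running time is polynomial in $n$, $d$ and $K$.

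## 4 ANALYSIS: WHY DEPTH MATTERS AND AN AUDIT DOES NOT CHANGE THE EXPONENT

For an interval $B$ of stages, let
$$\mathrm{Mix}(B)=\Big\{\sum_{s\in B}\mu_sm_s:\ \mu_s\ge0,\ \sum_s\mu_s=1,\ m_s\in\mathcal M_s\Big\}.$$
These are the possible label distributions of a failure inside $B$.

**Definition 3 (Masking depth).** A *mask* of depth $D$ consists of a partition of the stages into consecutive nonempty blocks $B_1,\dots,B_D$, distributions $f_j,g_j\in\mathrm{Mix}(B_j)$, and numbers $\rho_j\in[0,1]$, such that

$$g_j=(1-\rho_j)f_j+\rho_j\,g_{j+1}\qquad(1\le j<D). \tag{3}$$

Its *value* is $\prod_{j<D}\rho_j$. The masking depth $D_\epsilon(\mathcal M)\in\{1,\dots,H\}$ is the largest depth of a mask with value at least $\epsilon$.

The left side of (3) describes a sub-team that always fails. The right side describes one that gets through with probability $\rho_j$ and then meets a failing successor. The definition involves only the judge.

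**Theorem 1 (The exponent of a judge).** *Let $\mathcal M$ be any judge, $\epsilon\in(0,1]$, $D=D_\epsilon(\mathcal M)$ and $d\ge2H$.*

*(i)* ***Audited coordinators pay for every mask.*** *We have $n_{\mathcal M}(d,\epsilon)\ge\frac14\lfloor d/H\rfloor^{D}$.*

*(ii)* ***The same exponent needs no audit.*** *There is a constant $C_{\mathcal M,\epsilon}$, independent of $d$, such that CPS with any budget $n\ge C_{\mathcal M,\epsilon}\,d^{D}\log d$ succeeds at accuracy $\epsilon$ on every $\mathcal M$-instance with at most $d$ edges.*

*(iii)* ***An audit saves at most a fixed polynomial.*** *There is an absolute constant $C_0$ such that, if $d\ge\max\{16H^2,4/\epsilon\}$, the same conclusion holds for any budget*
$$n\ge K\big(d\cdot n_{\mathcal M}(d,\epsilon/4)\big)^{C_0}.$$

The constant in (ii) comes from compactness and can be exponential in $K$. Part (iii) has no hidden dependence on the judge or on $H$. Thus any family of judges with polynomial-size alphabets that permits polynomial sample complexity with an audit also permits polynomial time without one.

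The upper bounds rest on one dichotomy. In each round CPS reaches every node of an optimal plan, or finds a useful probe farther along that plan. If it did neither, the default segments that blocked it would produce nearly the same labels as the optimal segments they replace. Those pairs would form an approximate mask of depth $D+1$. Proofs are in Appendix A.

**Arbitrary interactions.** A workflow graph can be exponentially large if every pair of team members has its own compatibility. For shared invertible channels we can dispense with the graph. In the *general model* there is a finite set $\mathcal U$ of plans, disjoint sets $E_1,\dots,E_H$ of components with total size $d$, and known maps $e_s:\mathcal U\to E_s$. Stage $s$ of plan $u$ succeeds independently with probability $\theta_{e_s(u)}$. A component can be an agent, a pair or any larger group. The regret after $T\geq 2$ episodes is $\mathbb E\sum_{t\le T}(p^\star-p(u_t))$.

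**Theorem 2 (Regret without an audit).** *Consider the general model with a shared channel $M\in\mathbb R^{K\times H}$ satisfying $\|Mv\|_2\ge\sigma\|v\|_2$ for all $v$, where $\sigma>0$.*

*(i) An algorithm that is given $\sigma$ and $T$, but not $M$, has regret $O\big(\sigma^{-1}H^{5/2}\sqrt{dT}\,\log^{3/2}T\big)$, with an absolute constant.*

*(ii) Let $H,N\ge2$, $d=NH$, $\sigma\le1/2$ and $T\le N^H/4$. Every algorithm, even one given $M$, has regret at least $\frac14\min\{T,\ \sqrt{dT}/(\sqrt8\,H\sigma)\}$ on some such instance.*

Anonymous (2026) obtained the factor $\sigma_{\min}(M)^{-1}$ for estimation with $M$ known. Theorem 2 obtains the same factor for decisions with $M$ unknown.

## 5 COMPUTING THE DEPTH OF A JUDGE

**Proposition 1 (Four judges).**

*(i)* ***Outcomes only.*** *If $K=1$, then $D_\epsilon=H$.*

*(ii)* ***Shared channels.*** *A shared channel has $D_\epsilon=1$ for every $\epsilon\in(0,1]$ if and only if its columns are linearly independent.*

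*(iii)* ***Guaranteed accuracy with agent-dependent errors.*** *Let $\mathcal L=\{1,\dots,H\}$ and $\mathcal M_s=\{m:m(s)\ge\alpha\}$, with $0<\alpha<1$. Then*
$$\min\Big\{H,\ 1+\Big\lfloor\frac{\ln(1/\epsilon)}{\ln(1/(1-\alpha))}\Big\rfloor\Big\}\ \le\ D_\epsilon\ \le\ 1+\frac{\ln(1/(\alpha\epsilon))}{\ln(1/(1-\alpha))}.$$

*(iv)* ***One bit of progress.*** *Suppose a failure at stage $s$ returns a bit with mean $s/H$. For fixed $\epsilon\in(0,1)$ and $H\to\infty$, we have $D_\epsilon=(1+o(1))\ln H/\ln\ln H$.*

Parts (ii) and (iii) separate impartiality from accuracy. An invertible shared channel has exponent 1 however often it is wrong. A guarantee of 99% accuracy on every edge still allows the exponent to grow without bound as $\epsilon\to0$ and $H\to\infty$. On the other hand, even a guarantee of 1% accuracy on every edge bounds the exponent independently of $H$ at fixed $\epsilon$. Part (iv) shows that a matrix of rank two can remove almost all of the exponent.

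## 6 DISCUSSION

Theorem 1 is a worst-case statement over graphs, and a particular workflow can be easier. The three-stage graph of Anonymous (2026), for example, has fewer plans than edges and can be searched exhaustively. Our algorithms find good plans and need not identify individual competences. An audit here reveals $\mathcal M$, which is the entire channel when it is shared, but does not otherwise reveal each $m_e$.

The model excludes drift, correlated stages, and labels influenced by edges that did not fail. The constants of CPS are large, the algorithm of Theorem 2 may be computationally expensive, and we report no experiments. The exact exponent for singular judges in the general model remains open.

## A PROOFS

### A.1 Approximate masks and the lower bound

A segment through a block $B$ with survival $\rho$ has $F=(1-\rho)f$ for some $f\in\mathrm{Mix}(B)$. Conversely, every pair $(\rho,f)\in[0,1]\times\mathrm{Mix}(B)$ is realized by a path. If $f=\sum_s\mu_sm_s$, choose the edge probabilities so that the first failure is at $s$ with probability $(1-\rho)\mu_s$.

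A *$(\beta,\tau)$-mask* of depth $D$ consists of blocks as in Definition 3, distributions $g_1,\dots,g_D$ on $\mathcal L\cup\{\mathsf{ok}\}$, a *key* $(\rho_j,f_j)$ for each $j<D$, and a *dud* $(\rho'_j,f'_j)$ for each $j\le D$. Keys and duds lie in $[0,1]\times\mathrm{Mix}(B_j)$. We require:

- $\rho'_j\le\beta$ for all $j$;
- for $j<D$, both the key and the dud of block $j$ satisfy $\|(1-\rho)f+\rho g_{j+1}-g_j\|\le\tau$;
- $g_D=(1-\rho_D')f_D'+\rho_D'\delta_{\mathsf{ok}}$.

We call the key and dud of a block $j<D$ a *link*. The value is $\prod_{j<D}\rho_j$. Taking $\beta=\tau=0$ recovers Definition 3.

**Lemma 1.** *Suppose there is a $(\beta,\tau)$-mask of depth $D$ and value at least $\epsilon+\beta$. If $N\ge2$ is an integer with $NH\le d$, then*
$$n_{\mathcal M}(d,\epsilon)\,\big(D\tau/2+(1/N+\beta)^D\big)\ge1/4.$$

*Proof.* Place one node at each block boundary, and join consecutive boundary nodes by $N$ internally disjoint paths. Plans are then elements of $[N]^D$. Draw $J\in[N]^D$ uniformly. For $j<D$, path $J_j$ of block $j$ realizes the key. Path $J_D$ of the last block never fails. All other paths realize the duds. Then $p(J)\ge\epsilon+\beta$ and every other plan has $p\le\beta$, so the coordinator must output $J$.

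Fix a plan $u$, and let $h_j$ be the law of its suffix beginning at block $j$. We have $\|h_D-g_D\|\le2\cdot\mathbf 1\{u_D=J_D\}$. For $j<D$,
$$\|h_j-g_j\|\le\tau+\rho\,\|h_{j+1}-g_{j+1}\|,$$
where $\rho\le\min\{1,\mathbf 1\{u_j=J_j\}+\beta\}$ is the survival of the chosen path. Hence
$$\mathrm{TV}(r(u),g_1)\le D\tau/2+\prod_{j\le D}\big(\mathbf 1\{u_j=J_j\}+\beta\big).$$

Consider a reference experiment in which every observation is drawn from $g_1$. Its plans and output are independent of $J$. Couple it maximally with the real experiment, one episode at a time. Averaging the last display over $J$ along the reference run, the two runs separate within $n$ episodes with probability at most $n(D\tau/2+(1/N+\beta)^D)$. The reference output equals $J$ with probability $N^{-D}\le1/2$, while the real output must do so with probability at least $3/4$. □

### A.2 The guarantee for one run

**Lemma 2.** *Let $0<\zeta\le\epsilon/2$, $0<\beta\le\epsilon/4$, $0<\tau\le\beta\epsilon/8$ and $1\le D\le H$. Suppose there is no $(\beta,\tau)$-mask of depth $D+1$ and value at least $\epsilon-\zeta$. Consider a full run with $k=D-1$ or a lean run with $k=D$. Put*
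$$\pi=\epsilon\beta^{k+1},\qquad\lambda=\frac{\tau}{2H},\qquad\text{and assume}\quad\xi\le\frac{\zeta\epsilon\pi^2\lambda}{8H}. \tag{4}$$
*If $p^\star\ge\epsilon$ and all measurements are accurate, the run returns a plan with $p\ge p^\star-\epsilon/4$.*

*Proof.* Let $\nu_v=r(y_v)$. For a segment $x$ from $z$ to $v$, define
$$R(x)=r(xy_v)=F(x)+P(x)\nu_v,\qquad A(x)=R(x)-\nu_z.$$
Then $|w[x]|=\|A(x)\|$. For consecutive segments $x,x'$,

$$R(xx')=R(x)+P(x)A(x'),\qquad A(xx')=A(x)+P(x)A(x'). \tag{5}$$

Fix an optimal plan with edges $e_1,\dots,e_H$ and nodes $z_0,\dots,z_H$. Write $\theta_s=\theta_{e_s}$ and $P_s^\star=\theta_1\cdots\theta_s$. A product of the $\theta_s$ over distinct stages is at least $\epsilon$.

In a given round, call an index $s<H$ *covered* if $\mathcal C^k_{z_s}$ contains a prefix with survival at least $\pi$. Call $a<H$ *secured* if $P(x_{z_s})\ge P_s^\star-\zeta$ for all $s\le a$. Index 0 is always secured. If $a$ is secured, then $0,\dots,a$ are covered, since $\epsilon-\zeta\ge\pi$. Responses are measured to within $2\xi$, so choosing the largest measured response loses at most $4\xi$.

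**Step 1: a detected contrast secures an index.** Suppose $0,\dots,b$ are covered and some test at $z_b$ has response at least $\pi\lambda$. We show that $b$ is secured in the next round.

By (1), $|w_{z_b}|\ge\pi\lambda-4\xi$. For $s<b$, let $\bar P\ge\pi$ be the largest survival in $\mathcal C^k_{z_s}$. Every test at $z_s$ uses a prefix from this set, because $\mathcal W^k_{z_s}\subseteq\mathcal C^k_{z_s}$. Comparing the winning test with the best test of $e_{s+1}w_{z_{s+1}}$ gives
$$\bar P\,|w_{z_s}|\ge\bar P\,\theta_{s+1}|w_{z_{s+1}}|-4\xi.$$
Divide by $\bar P$ and iterate. By (4), for all $s\le b$,
$$|w_{z_s}|\ge\epsilon\pi\lambda-4H\xi/\pi\ge\epsilon\pi\lambda/2.$$
In the next forward pass, $x_{z_{s-1}}e_s$ belongs to $Y_{z_s}$. So for $1\le s\le b$,
$$P(x_{z_s})\ge\theta_sP(x_{z_{s-1}})-\frac{4\xi}{|w_{z_s}|}\ge\theta_sP(x_{z_{s-1}})-\frac{\zeta}{H}.$$
Thus $b$ is secured.

**Step 2: a stalled round yields a mask.** Suppose $a$ is secured and some index is uncovered. Let $c$ be the first uncovered index, so $a<c\le H-1$. We claim that Step 1 applies to some $b$ with $a<b<c$. Assume otherwise. Every test at these nodes then has response below $\pi\lambda$. So, for $a<b<c$:

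- **(Q1)** $\|A(e_{b+1})\|<\lambda$.
- **(Q2)** If $\mathcal W^k_{z_b}$ contains a prefix with survival at least $\pi$, then $\|A(\gamma(z_b,v))\|<\lambda$ for every $v$ reachable from $z_b$.

We construct a mask that the hypothesis forbids.

*The first cut.* In lean mode, set $t_1=a+1$ and $\chi_1=x_{z_a}e_{a+1}$.

In full mode, set $x^{(a)}=x_{z_a}$. For $a<s\le c$, the forward pass provides $x^{(s)}\in X_{z_s}$ with

$$\|R(x^{(s)})-R(x^{(s-1)}e_s)\|\le3\xi. \tag{6}$$

Let $t_1$ be the first $s>a$ with $P(x^{(s)})<\beta$. It exists and is at most $c$, because $c$ is uncovered and $\pi\le\beta$. Set $\chi_1=x^{(t_1-1)}e_{t_1}$.

Since $P(x_{z_a})\ge\epsilon/2\ge\beta$, both modes give $\chi_1\in\mathcal W^1_{z_{t_1}}$ with $P(\chi_1)\ge\beta\theta_{t_1}$.

*Later cuts.* Let $1\le j\le k$. Suppose we have $t_1<\dots<t_j\le c$ and $\chi_j\in\mathcal W^j_{z_{t_j}}$ with

$$P(\chi_j)\ge\beta^j\theta_{t_1}\cdots\theta_{t_j}\ge\beta^j\epsilon. \tag{7}$$

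The prefix $\chi_j\gamma(z_{t_j},z_c)$ lies in $\mathcal C^k_{z_c}$, so its survival is below $\epsilon\beta^{k+1}$. Hence $P(\gamma(z_{t_j},z_c))<\beta$, and in particular $t_j<c$. Let $t_{j+1}\le c$ be the first $s>t_j$ with $P(\gamma(z_{t_j},z_s))<\beta$. Then
$$\chi_{j+1}=\chi_j\,\gamma(z_{t_j},z_{t_{j+1}-1})\,e_{t_{j+1}}$$
lies in $\mathcal W^{j+1}_{z_{t_{j+1}}}$ and satisfies (7) for $j+1$. We obtain $a<t_1<\dots<t_{k+1}\le c<H$.

*Links between cuts.* Attach the distribution $\nu_{z_{t_j}}$ to the block that starts after $t_j$. For $1\le j\le k$, give the block $(t_j,t_{j+1}]$ the dud $\gamma(z_{t_j},z_{t_{j+1}})$ and the key $e_{t_j+1}\cdots e_{t_{j+1}}$. For either segment $x$, the error in the link condition is exactly $\|A(x)\|$. The dud has survival below $\beta$, and its error is below $\lambda$ by (7) and (Q2). The key has error at most $H\lambda\le\tau$ by (5) and (Q1).

In lean mode this gives $k=D$ links. Extend the first block back to stage 1, which is allowed because $\mathrm{Mix}(B)$ grows with $B$. The keys have total survival at least $\epsilon$.

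*The extra link in full mode.* Give the block $(0,t_1]$ the dud $x^{(t_1)}$ and the distribution $g_1=R(x^{(t_1)})$. The dud has error zero. The key is $\bar x^{(t_1)}$, where $\bar x^{(s)}=x_{z_a}e_{a+1}\cdots e_s$.

Let $\Delta_s=\|R(x^{(s)})-R(\bar x^{(s)})\|$. By (6), $\Delta_{a+1}\le3\xi$. For $a+2\le s\le t_1$, equations (5) and (6) and property (Q1) give
$$\Delta_s\le3\xi+\Delta_{s-1}+\big|P(x^{(s-1)})-P(\bar x^{(s-1)})\big|\,\|A(e_s)\|\le\Delta_{s-1}+3\xi+\lambda.$$
The key's error is therefore at most $H(3\xi+\lambda)\le\tau$. Full mode thus also gives $k+1=D$ links. Its keys have total survival
$$P(x_{z_a})\,\theta_{a+1}\cdots\theta_{t_{k+1}}\ge\epsilon-\zeta.$$

*The last block.* In both modes the last block is $(t_{k+1},H]$. Its dud is $y_{z_{t_{k+1}}}$ and its distribution is $g=\nu_{z_{t_{k+1}}}$. We must check that the dud's survival, which equals $g(\mathsf{ok})$, is at most $\beta$. The preceding link has key survival $\rho\ge\epsilon/2$ and dud survival $\rho'\le\epsilon/4$. Subtracting its two conditions in the coordinate $\mathsf{ok}$ gives $(\rho-\rho')g(\mathsf{ok})\le2\tau$. Hence $g(\mathsf{ok})\le8\tau/\epsilon\le\beta$.

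We have built a $(\beta,\tau)$-mask of depth $D+1$ and value at least $\epsilon-\zeta$. This contradiction proves the claim.

**Step 3: a covered plan can be matched.** By Steps 1 and 2, the largest secured index increases after every round that leaves an index uncovered. So one of the $H$ rounds covers all of $0,\dots,H-1$. In that round, the comparison used in Step 1, now applied to success rates, gives
$$P(y^+_{z_s})\ge\theta_{s+1}P(y^+_{z_{s+1}})-2\xi/\pi\qquad(0\le s<H).$$
Thus $p(y_o^+)\ge p^\star-2H\xi/\pi$. Choosing among the rounds loses at most $2\xi$ more. By (4), the total loss is at most $\epsilon/4$. □

### A.3 Proof of Theorem 1

**(i)** Apply Lemma 1 with $\beta=\tau=0$ and $N=\lfloor d/H\rfloor$.

For the other parts we may assume $p^\star\ge\epsilon$, since otherwise every plan is acceptable. Suppose $n\ge C(H/\epsilon)^3$ for a large absolute constant $C$. By Hoeffding's inequality, the final comparison in CPS estimates all its success rates to within $\epsilon/4$ with probability at least $7/8$. If CPS performs a run to which Lemma 2 applies, its output then loses at most $3\epsilon/4$ with probability at least $3/4$. It remains to bound the cost of such a run.

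**(ii)** For some integer $i$, there is no $(1/i,1/i)$-mask of depth $D+1$ and value at least $\epsilon-1/i$. Otherwise, since there are finitely many partitions and the sets $\mathrm{Mix}(B)$ are compact, a subsequence would converge to a mask of depth $D+1$ and value at least $\epsilon$. That contradicts the definition of $D$.

Nonexistence persists when $\zeta,\beta,\tau$ decrease. So Lemma 2 applies with parameters that depend only on $\mathcal M$ and $\epsilon$. Take the full run with $k=D-1$ and the largest $\xi=2^{-i'}$ allowed by (4). Both $\xi$ and $Q$ are independent of $d$. By (2), this run costs $O_{\mathcal M,\epsilon}(d^D\log d)$ episodes, and CPS performs it once the budget is a constant factor larger.

**(iii)** Let $n^\star=n_{\mathcal M}(d,\epsilon/4)$. It is positive by (i) and finite by exhaustive search. Set
$$\zeta=\epsilon/2,\qquad\beta=1/d,\qquad\tau=1/(8d^2n^\star).$$
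These satisfy the parameter conditions of Lemma 2 because $d\ge4/\epsilon$. Let $D'$ be the largest depth of a $(\beta,\tau)$-mask with value at least $\epsilon/2$.

Take $N=\lfloor d/H\rfloor\ge2\sqrt d$, so that $1/N+\beta\le d^{-1/2}$. Lemma 1 at accuracy $\epsilon/4$ gives
$$\tfrac14\le\tfrac1{16}+n^\star d^{-D'/2},\qquad\text{so}\qquad d^{D'}\le36\,(n^\star)^2.$$
Now apply Lemma 2 to the lean run with $k=D'$. Its precision can be taken within a factor of two of
$$\frac{\epsilon^4\,d^{-2D'-2}\,\tau}{32H^2}\ \ge\ (dn^\star)^{-O(1)}.$$
Also $S=10H(d+1)^{D'+1}\le(dn^\star)^{O(1)}$. By (2), the run, the overhead of Section 3.3 and the final comparison together require a budget of at most $K(dn^\star)^{O(1)}$. All constants here are absolute. □

### A.4 Proof of Theorem 2

**(i) Decoders and residuals.** Let $q_s(u)$ be the probability that plan $u$ first fails at stage $s$. Encode an observation as its indicator vector preceded by a constant 1. Its mean is $\bar r(u)=(1,Mq(u),p(u))$. These vectors have Euclidean norm at most $\sqrt2$. They span at most $H+1$ dimensions, because $1=\sum_sq_s(u)+p(u)$.

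Set $\psi_0=(1,0,0)$, $\psi_H=(0,0,1)$ and $\kappa=\sqrt H/\sigma$. The columns of $M$ are distributions, so $\sigma\le1$ and $\kappa\ge1$. A *hypothesis* $h$ consists of a number $\vartheta_e\in[0,1]$ for each component, and vectors $\psi_1,\dots,\psi_{H-1}$ of Euclidean norm at most $\kappa$. For $e\in E_s$, put
$$\phi_h(e)=\psi_s-\vartheta_e\psi_{s-1},\qquad\text{so that}\quad\|\phi_h(e)\|_2\le2\kappa.$$
With $p_h(u)=\prod_s\vartheta_{e_s(u)}$, telescoping gives

$$p(u)-p_h(u)=\sum_{s=1}^H\langle\phi_h(e_s(u)),\bar r(u)\rangle\prod_{t>s}\vartheta_{e_t(u)}. \tag{8}$$

The *true hypothesis* has $\vartheta=\theta$ and $\psi_s=(0,M(M^\top M)^{-1}\mathbf 1_{>s},1)$, where $\mathbf 1_{>s}$ indicates the stages after $s$. It satisfies $\|\psi_s\|_2^2\le(H-1)/\sigma^2+1\le\kappa^2$. For this hypothesis, $\langle\psi_s,\bar r(u)\rangle$ is the probability of passing the first $s$ stages. Every inner product in (8) is therefore zero.

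**Algorithm.** Define
$$\Lambda=(1+\sqrt{3\ln T})^2,\quad \mathrm{rad}(n)=\sqrt{\Lambda/n},\quad I=\lfloor(H+1)\log_2(1+2T)\rfloor+1,\quad Z=1+4\kappa H\sqrt I.$$
The algorithm works in epochs. Epoch $i$ runs one plan $u_i$ for $n_i$ episodes, with empirical mean $\hat r_i$. A hypothesis is *consistent* if, for all finished epochs $i$ and stages $s$,
$$|\langle\phi_h(e_s(u_i)),\hat r_i\rangle|\le2\kappa\,\mathrm{rad}(n_i).$$
Each epoch chooses a consistent $h$ and a plan $u$ maximizing $p_h(u)$, or an arbitrary pair if no hypothesis is consistent. It runs $u$ until the first $n$ with $p_h(u)-\hat p\ge Z\,\mathrm{rad}(n)$, where $\hat p$ is the epoch's success rate.

**Concentration.** The Euclidean error of a mean of $n$ observations has expectation at most $n^{-1/2}$. Changing one observation changes it by at most $\sqrt2/n$. By McDiarmid's inequality it exceeds $\mathrm{rad}(n)$ with probability at most $T^{-3}$. So with probability at least $1-1/T$, all running means in all epochs are within their radii. The complement contributes at most 1 to the regret, and we work on this event. The true hypothesis is then always consistent, so each chosen pair has $p_h(u)\ge p^\star$.

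**Counting epochs.** When an epoch finishes, $p_h(u)-p(u)\ge(Z-1)\,\mathrm{rad}(n)$. By (8), some component $e$ of $u$ satisfies
$$|\langle\phi_h(e),\bar r(u)\rangle|\ge4\kappa\sqrt I\,\mathrm{rad}(n).$$
Charge the epoch to one such component.

Suppose $I$ epochs are charged to the same $e$, and number them $1,\dots,I$. Put $\phi_j=\phi_{h_j}(e)$, $x_j=\bar r(u_j)/\mathrm{rad}(n_j)$ and $\Sigma_j=\mathrm{Id}+\sum_{i\le j}x_ix_i^\top$. Consistency and concentration give $|\langle\phi_j,x_i\rangle|\le4\kappa$ for $i<j$. Therefore
$$\phi_j^\top\Sigma_{j-1}\phi_j\le4\kappa^2+16\kappa^2(j-1)\le16\kappa^2I\le\langle\phi_j,x_j\rangle^2.$$
Cauchy–Schwarz gives $x_j^\top\Sigma_{j-1}^{-1}x_j\ge1$, so each update at least doubles the determinant. The $x_j$ span at most $H+1$ dimensions, and $\sum_j\|x_j\|_2^2\le2T$. Hence $2^I\le\det\Sigma_I\le(1+2T)^{H+1}$, contrary to the choice of $I$. There are thus at most $dI$ epochs, including an unfinished one.

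**Regret.** An epoch of length $n\ge2$ did not stop at $n-1$, so $p^\star-p(u)\le(Z+1)\,\mathrm{rad}(n-1)$. Every epoch of length $n\geq 1$ therefore has regret at most $(Z+2)\sqrt{\Lambda n}$. Summing with Cauchy–Schwarz gives $(Z+2)\sqrt{\Lambda dIT}$, which is the stated bound.

**(ii)** Use $N$ parallel edges at each stage and the channel $M=\sigma\,\mathrm{Id}+(1-\sigma)\mathbf 1\mathbf 1^\top/H$, whose smallest singular value is $\sigma$. Put $\Delta=\min\{1,\sigma^{-1}\sqrt{N/(8HT)}\}$ and draw $J\in[N]^H$ uniformly. In instance $\mathcal I_J$, edge $J_1$ succeeds with probability $\Delta$, edges $J_2,\dots,J_H$ always succeed, and all other edges fail.

Let $\mathcal I_J'$ be the same instance with edge $J_H$ also failing. The two instances agree on every plan except $J$. So the probability of never playing $J$ is the same in both.

In the reference instance where all edges fail, every observation has law $m_1$. There, $J$ is played with probability at most $T/N^H\le1/4$. Under $\mathcal I_J'$, a plan avoiding $J_1$ has law $m_1$. Any other plan has law $m_1+\Delta\sigma(\delta_s-\delta_1)$ for some $s\ge2$, with every label probability at least $1/(2H)$. The KL divergence of $m_1$ from this law is at most its $\chi^2$ divergence, which is at most $4H\Delta^2\sigma^2$.

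By the chain rule, the KL divergence of the reference history from the history under $\mathcal I_J'$, averaged over $J$, is at most $4H\Delta^2\sigma^2T/N\le1/2$. Pinsker's and Jensen's inequalities bound the average total variation by $1/2$. So $J$ is never played with probability at least $1/4$, and the average regret is at least $\Delta T/4$. □

### A.5 Proof of Proposition 1

**(i)** Use single-stage blocks and $\rho_j=1$.

**(ii)** A mask of depth at least 2 and positive value gives $g_1-(1-\rho_1)f_1-\rho_1g_2=0$. This is a linear relation among the columns. Its coefficients on $B_2$ sum to $-\rho_1\ne0$, so it is nontrivial.

Conversely, let $Mv=0$ with $v\ne0$. The entries of $v$ sum to zero. Scale $v$ so that its positive and negative parts $v^+,v^-$ each sum to 1 and its last nonzero entry $v_t$ is positive. Then $t\ge2$. Take blocks $[1,t-1]$ and $[t,H]$, with $g_1=Mv^-$, $g_2=m_t$ and $\rho_1=v_t$. The identity $Mv^-=Mv^+$ has the form (3), so $D_\epsilon\ge2$ for $\epsilon\le v_t$.

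**(iii)** In any mask, let $x_j\in[\alpha,1]$ be the mass that $g_j$ places on labels in $B_j\cup\dots\cup B_D$. It places at least $\alpha$ on $B_j$, and by (3) at least $\rho_jx_{j+1}$ on later blocks. Hence
$$\rho_j\le\frac{x_j-\alpha}{x_{j+1}}\le(1-\alpha)\frac{x_j}{x_{j+1}}.$$
The value is therefore at most $(1-\alpha)^{D-1}/\alpha$, which gives the upper bound.

For the lower bound, take any $D\le H$ and let $B_j=\{j\}$ for $j<D$. Put $g_D=\delta_D$, $f_j=\delta_j$ and $g_j=\alpha\delta_j+(1-\alpha)g_{j+1}$. This is a mask of value $(1-\alpha)^{D-1}$.

**(iv)** Identify a distribution with $H$ times its mean. For $B_j=(t_{j-1},t_j]$, the set $\mathrm{Mix}(B_j)$ becomes the real interval $[t_{j-1}+1,t_j]$.

Consider a mask of depth $D\ge2$ and value at least $\epsilon$, and put $h_j=g_j-t_{j-1}\in[1,H]$. By (3),
$$\frac1{\rho_j}=1+\frac{g_{j+1}-g_j}{g_j-f_j}\ge1+\frac{h_{j+1}}{h_j}.$$
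Multiplying these inequalities and applying AM–GM gives
$$\frac1\epsilon\ge\sum_{j<D}\frac{h_{j+1}}{h_j}\ge(D-1)H^{-1/(D-1)}.$$
Thus $(\epsilon(D-1))^{D-1}\le H$.

Conversely, let $L=\lceil D/(1-\epsilon)\rceil\geq 2$ and suppose $2L^{D-1}\le H$. Give block $j<D$ length $L^{D-j}$, and put the remaining stages in $B_D$. For $j<D$, take $f_j$ and $g_j$ to be the first and last stages of $B_j$. Take $g_D$ to be the first stage of $B_D$. Then (3) holds with
$$1-\rho_j=\frac{L^{D-j-1}}{L^{D-j}-1+L^{D-j-1}}\le\frac1L,$$
so the value is at least $1-D/L\ge\epsilon$. The two bounds together give $D_\epsilon=(1+o(1))\ln H/\ln\ln H$. □
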